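# THE DIMENSION OF THE LINGERING MANIFOLD IN REDUCED-HESSIAN BFGS METHODS FOR STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm RHRL of Gill and Leonard is a BFGS method whose iterates linger on a manifold while the approximate curvature off that manifold is reinitialized. Its global and q-superlinear convergence on strongly convex functions is known for one choice of parameters. We extend this result to every lingering threshold and to all reinitialization values in a compact positive interval, and we supply an explicit rate. We then propose a new test for lingering that provably keeps the manifold small. Suppose that the reinitialization values, and the eigenvalues of the Hessian on the initial level set, lie in $[\mu,L]$, with $\mu>0$. Let $\kappa=L/\mu$ and $T=1+\log(1/\epsilon)$. With the new test and a strong Wolfe line search, the error in the objective is reduced by the factor $\epsilon$ in $O(\kappa T)$ iterations, on a manifold of dimension $O(\kappa^{2/3}T)$. If the steps that enlarge the manifold are safeguarded by an angle test, then the ordinary Wolfe conditions suffice and the dimension is $O(\sqrt\kappa\,T)$. For large problems, no test for lingering can improve the order of this worst-case bound. The bounds are independent of the number of variables, and the test requires neither $\mu$ nor $L$. All of these methods converge q-superlinearly if the Hessian is Lipschitz continuous and the unit step is tried first.

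**Key words.** unconstrained optimization, BFGS method, reduced-Hessian methods, lingering, worst-case complexity

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1. Introduction.

The BFGS method minimizes a smooth function $f:\mathbb R^n\to\mathbb R$ at a superlinear rate without using second derivatives. It pays for this speed with storage and arithmetic. After $k$ iterations, the approximate Hessian carries information on a subspace whose dimension may be as large as $\min\{n,k+1\}$, and the cost of an iteration is proportional to this dimension. This paper shows that a much smaller subspace is enough.

Methods that work explicitly with the subspace go back to Fenelon [6]. Siegel [20] proposed a method that postpones the use of new directions and rescales the curvature along them. Gill and Leonard [8] generalized Siegel's method in their Algorithm RHRL. Its iterates *linger* on a manifold of dimension $l_k$ as long as the manifold accounts for more than a fraction $\tau$ of the predicted decrease in $f$. The curvature off the manifold is *reinitialized* using a scalar $\sigma_k$. For strongly convex functions with a Lipschitz continuous Hessian, Gill and Leonard obtain global and q-superlinear convergence when $\tau=10/11$, $\sigma_0=1$, and $\sigma_k$ is given by their option R2 [8, Corollary 4.4]. These are the values for which RHRL reproduces Siegel's iterates. The result does not cover option R3, which was the fastest in their experiments, and it gives no estimate of the number of iterations or of $l_k$.

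Explicit global rates are now available for the conventional BFGS method. Let the eigenvalues of the Hessian lie in $[\mu,L]$, let $\kappa=L/\mu$, and let $T=1+\log(1/\epsilon)$, where $\epsilon$ is the required relative error in $f$. Rodomanov [18] proved a linear rate governed by $\kappa^2$. For a Wolfe line search, Jin, Jiang, and Mokhtari [10] proved that $O(\kappa T)$ iterations suffice if the initial matrix is $LI$, and that $O(n\log\kappa+\kappa T)$ suffice if it is $\mu I$. They also give superlinear estimates, which depend on $n$. Jin and Mokhtari [11] and Ding et al. [4] have extended this analysis to other classes of functions. When $n$ is large, the iteration bound $O(\kappa T)$ leads to bounds of $O(\kappa T)$ stored vectors and $O(n\kappa^2T^2)$ arithmetic operations.

We improve the theorem of Gill and Leonard in two ways. First, we prove it for every $\tau\in(0,1)$ and all four of their reinitialization options, with an explicit iteration bound (Theorem 4.2). Second, we replace their test for lingering by a *harmonic test*, which compares part of the current gradient with a harmonic sum accumulated over earlier enlargements of the manifold. The main result, Theorem 4.4, gives the last two rows of the following table. They hold whenever $\sigma_k\in[\mu,L]$, which is automatic for options R1–R3. The last column excludes the cost of the line search.

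| Method | Iterations | Stored vectors | Operations |
|---|---|---|---|
| BFGS started from $LI$, using [10] | $O(\kappa T)$ | $O(\kappa T)$ | $O(n\kappa^2T^2)$ |
| RHRL, harmonic test, strong Wolfe search | $O(\kappa T)$ | $O(\kappa^{2/3}T)$ | $O(n\kappa^{5/3}T^2)$ |
| RHRL, harmonic test, angle safeguard | $O(\kappa T)$ | $O(\kappa^{1/2}T)$ | $O(n\kappa^{3/2}T^2)$ |

Thus the dimension-free iteration bound of [10] is obtained without knowledge of $L$ and on a much smaller manifold. Superlinear convergence is retained under the usual assumptions. Accelerated methods of other types have smaller worst-case iteration counts (see Nesterov [16] and Mokhtari and Patitucci [13]). Our comparison concerns line-search methods based on the BFGS update.

The analysis draws on two established ideas. One is the trace and determinant argument of Powell [17] and Byrd and Nocedal [1], used quantitatively as in [10, 18]. The other is the observation of Nemirovsky and Yudin [15] that minimization on suitable subspaces makes gradients orthogonal to earlier information, and that this orthogonality yields an optimal rate. It has been developed by Narkiss and Zibulevsky [14] and by Drori and Taylor [5]. Kuruzov, Dorofeev, and Gasnikov [12] consider unknown $\mu$ and inexact subproblems. In our setting, every step taken within a subspace is counted as an iteration. The test must therefore be tight enough to preserve the effect of orthogonality, but loose enough that lingering steps are not wasted.

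Section 2 defines the algorithm and gives its basic properties. Section 3 examines the tests for lingering. The convergence results are in section 4, together with a lower bound on the dimension and a sharper iteration bound for nearly quadratic functions. Storage and operation counts are justified in section 5.

Exact arithmetic is assumed throughout. We write $\|\cdot\|$ for the two-norm, $\log$ for the natural logarithm, and $A\preceq B$ when $B-A$ is positive semidefinite.

## 2. Background.

We assume throughout that $f$ is convex and twice continuously differentiable, and that
$$
\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{on}\quad \mathcal L=\{x: f(x)\le f(x_0)\},\qquad \mu>0. \tag{2.1}
$$
The hypotheses of [8, Corollary 4.4] imply (2.1), since they make $\mathcal L$ compact. Let $x^*$ be the minimizer, and write
$$
g_k=\nabla f(x_k),\quad \Delta_k=f(x_k)-f(x^*),\quad s_k=x_{k+1}-x_k=\alpha_kp_k,\quad y_k=g_{k+1}-g_k .
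$$
Every step satisfies the Wolfe conditions
$$
f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k, \tag{2.2}
$$
where $0<c_1<c_2<1$ and $c_1<\frac12$. The *strong* Wolfe conditions also require $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.

The iterates remain in the convex set $\mathcal L$, and so (2.1) gives
$$
\Delta_k\le g_k^T(x_k-x^*)-\tfrac\mu2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2\mu}. \tag{2.3}
$$
If $J_k$ is the average of the Hessian along the step, then $y_k=J_ks_k$. Hence
$$
y_k^Ts_k\ge\mu\|s_k\|^2\quad\text{and}\quad \frac{y_ky_k^T}{y_k^Ts_k}\preceq J_k\preceq LI. \tag{2.4}
$$
The second condition in (2.2) gives $y_k^Ts_k\ge(1-c_2)|g_k^Ts_k|$, and then the first gives
$$
\Delta_k-\Delta_{k+1}\ge c\,\frac{(g_k^Ts_k)^2}{y_k^Ts_k},\qquad c=c_1(1-c_2). \tag{2.5}
$$

Fix $\epsilon\in(0,1)$ and assume that $x_0\ne x^*$. Let $N_\epsilon$ be the first index with $\Delta_k\le\epsilon\Delta_0$, or infinity if there is none. The letter $N$ always denotes an integer with $1\le N\le N_\epsilon$. The relative decreases $\delta_k=1-\Delta_{k+1}/\Delta_k$ satisfy
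$$
\sum_{k<N}\delta_k\le1+\log\frac{\Delta_0}{\Delta_{N-1}}\le T,\qquad T=1+\log(1/\epsilon). \tag{2.6}
$$

### 2.1. Lingering and reinitialization.

At the start of iteration $k$, the point $x_k$ lies on the manifold $x_0+\operatorname{range}(U_k)$, where $U_k$ has $l_k$ orthonormal columns. The approximate Hessian of Algorithm RHRL has the form
$$
H_k=C_k+\sigma_k(I-U_kU_k^T). \tag{2.7}
$$
In the notation of [8], $C_k=F_kF_k^T$ with $F_k=Z_k(\,R_U\ \ R_{UY}\,)^T$. Reinitialization changes the scalar in (2.7) and leaves $C_k$ alone. The four options of [8] for $\sigma_{k+1}$ are
$$
\text{R0: }1,\qquad \text{R1: }\frac{y_0^Ty_0}{y_0^Ts_0},\qquad \text{R2: }\min_{i\le k}\frac{y_i^Ts_i}{s_i^Ts_i},\qquad \text{R3: }\frac{y_k^Ty_k}{y_k^Ts_k}.
$$
We allow any values such that
$$
\mu\le\sigma_k\le L. \tag{2.8}
$$
Options R1–R3 satisfy (2.8) for $k\ge1$. The value $\sigma_0$ affects only the length of $p_0$, so after rescaling $\alpha_0$ we may assume (2.8) for $k=0$ as well. Any other sequence in a compact positive interval, including R0, satisfies (2.8) once $[\mu,L]$ is enlarged.

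The *lingering direction* and the *RH direction* minimize the quadratic model $g_k^Tp+\frac12p^TH_kp$ on $\operatorname{range}(U_k)$ and on $\mathbb R^n$, respectively:
$$
p_k^l=-U_k(U_k^TH_kU_k)^{-1}U_k^Tg_k,\qquad p_k^r=-H_k^{-1}g_k.
$$
Here $p_0^l=0$. We split the gradient as $g_k=w_k+h_k$, and define
$$
w_k=-H_kp_k^l,\qquad h_k=g_k+H_kp_k^l,\qquad \gamma_k=\|h_k\|,\qquad d_k^2=-g_k^Tp_k^l .
$$
The vector $h_k$ is the gradient of the model at $p_k^l$, so $U_k^Th_k=0$.

The test used in [8] will be called the *ratio test*. Given $\tau\in(0,1)$, it chooses to linger if
$$
d_k^2>\tau\,g_k^TH_k^{-1}g_k. \tag{2.9}
$$
An iteration that does not linger is said to *expand*. Let $\mathcal E_k$ be the set of expanding iterations $j<k$, and let
$$
S_k=\sum_{j\in\mathcal E_k}\gamma_j^{-2}.
$$
The *harmonic test* chooses to linger if
$$
\gamma_k=0\quad\text{or}\quad 16\,\|w_k\|^2\,(S_k+\gamma_k^{-2})>1. \tag{2.10}
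$$
A sum of the same form relates the residuals of Galerkin and minimum-residual methods for linear equations (see Cullum and Greenbaum [3]).

### 2.2. A reduced-Hessian method.

The algorithm below has a parameter $\zeta\in[0,\frac12]$ that controls a classical angle safeguard on expanding iterations. The value $\zeta=0$ switches the safeguard off, and is always used with the ratio test.

ALGORITHM 2.1. REDUCED-HESSIAN METHOD WITH A GENERAL TEST FOR LINGERING.

Choose $x_0$ and $\sigma_0$; $k=0$; $U_0$ void; $C_0=0$;
**while** $g_k\ne0$ **do**
  Compute $p_k^l$, $w_k$, and $h_k$;
  **if** the test chooses to linger **then**
    $p_k=p_k^l$; $U_{k+1}=U_k$; $C_k'=C_k$;
  **else**
    $z_k=h_k/\gamma_k$; $U_{k+1}=(\,U_k\ \ z_k\,)$; $C_k'=C_k+\sigma_kz_kz_k^T$;
    $p_k=p_k^r$; **if** $-g_k^Tp_k<\zeta\|g_k\|\|p_k\|$ **then** $p_k=-h_k$;
  **end if**
  Find $\alpha_k$ satisfying (2.2); $x_{k+1}=x_k+\alpha_kp_k$;
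  $r_k=C_k's_k/(s_k^TC_k's_k)^{1/2}$; $C_{k+1}=C_k'-r_kr_k^T+y_ky_k^T/y_k^Ts_k$;
  Choose $\sigma_{k+1}$; $k\leftarrow k+1$;
**end do**

Both tests linger only if $p_k^l\neq0$ and expand only if $h_k\ne0$. When the harmonic test expands,
$$
\|w_k\|\le\tfrac14S_{k+1}^{-1/2}\le\tfrac14\gamma_j\quad\text{for every } j\in\mathcal E_{k+1}. \tag{2.11}
$$
Taking $j=k$ gives $g_k^Th_k\ge\frac34\gamma_k^2$ and $\frac34\gamma_k\le\|g_k\|\le\frac54\gamma_k$. It follows that every such iteration satisfies
$$
-g_k^Tp_k\ge\zeta\|g_k\|\|p_k\|\ge\tfrac34\zeta\gamma_k\|p_k\|, \tag{2.12}
$$
and that $-h_k$ is a descent direction.

LEMMA 2.1. *For every $k$, the matrix $C_k$ is positive semidefinite with rank at most $l_k$, and $H_k$ is positive definite with $\|H_k\|\le(k+1)L$. Moreover,*
$$
p_k^r=p_k^l-v_k/\sigma_k,\quad\text{where}\quad v_k=h_k-U_k(U_k^TC_kU_k)^{-1}U_k^TC_kh_k, \tag{2.13}
$$
*and $g_k^TH_k^{-1}g_k=d_k^2+\gamma_k^2/\sigma_k$. Finally, $s_k\in\operatorname{range}(U_{k+1})$ and $C_k's_k=H_ks_k$.*

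*Proof.* The statements on rank and definiteness hold for $k=0$. Assume that they hold for $k$. The matrix $U_k^TC_kU_k=U_k^TH_kU_k$ is nonsingular, and its order is at least the rank of $C_k$. The associated Schur complement therefore vanishes:
$$
C_k=C_kU_k(U_k^TC_kU_k)^{-1}U_k^TC_k. \tag{2.14}
$$
Hence $C_kv_k=0$ and $H_kv_k=\sigma_kh_k$, which proves (2.13). Since $w_k=-C_kp_k^l$, we have $g_k^Tv_k=h_k^Tv_k=\gamma_k^2$. This gives the formula for $g_k^TH_k^{-1}g_k$.

It follows from (2.13) that $s_k\in\operatorname{range}(U_{k+1})$ in every case. As $H_k=C_k'+\sigma_k(I-U_{k+1}U_{k+1}^T)$, we obtain $C_k's_k=H_ks_k$.

The matrix $C_k'-r_kr_k^T$ is positive semidefinite. It annihilates both $s_k$ and the null space of $C_k'$, so its rank is less than that of $C_k'$. Thus $C_{k+1}$ is positive semidefinite with rank at most $l_{k+1}$. Furthermore,
$$
C_{k+1}+\sigma_k(I-U_{k+1}U_{k+1}^T) \tag{2.15}
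$$
is the BFGS update of $H_k$, and is therefore positive definite. It remains so when $\sigma_k$ is replaced by $\sigma_{k+1}$. This completes the induction.

A second induction, using (2.4) and (2.8), gives $C_k\preceq LU_kU_k^T+kLI$. The bound on $\|H_k\|$ follows. ∎

By (2.13), appending $z_k$ to $U_k$ gives the same subspace as appending $p_k^r$. Together with (2.15), this shows that Algorithm 2.1 with the ratio test generates the iterates of Algorithm RHRL [8, Algorithm 4.1].

### 2.3. The trace and determinant.

Define
$$
t_k=\frac{s_k^TH_ks_k}{y_k^Ts_k}\quad\text{and}\quad\beta_k=\frac{\|H_ks_k\|^2}{L\,s_k^TH_ks_k}.
$$
On a lingering iteration, $g_k^Ts_k=-\alpha_kd_k^2$ and $s_k^TH_ks_k=\alpha_k^2d_k^2$. In this case, therefore,
$$
\Delta_k-\Delta_{k+1}\ge c\,t_kd_k^2\quad\text{and}\quad\|w_k\|^2=L\beta_kd_k^2. \tag{2.16}
$$
In the next lemma, the dimension of the manifold takes the place that $n$ has in the classical estimates.

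LEMMA 2.2. *With $l=l_N$,*
$$
\sum_{k<N}\beta_k\le2N\quad\text{and}\quad\sum_{k<N}\log t_k\ge-l\log\frac{2\kappa N}{l}.
$$

*Proof.* Taking traces in the update and using (2.4) and (2.8) gives
$$
\operatorname{tr}C_N+L\sum_{k<N}\beta_k\le(l+N)L\le2NL.
$$
This proves the first inequality.

By (2.14), an expansion multiplies the determinant of the reduced matrix $U_k^TC_kU_k$ by $\sigma_k$. The BFGS update that ends each iteration divides the determinant by $t_k$. The arithmetic-geometric mean inequality now gives
$$
\prod_{k<N}t_k=\frac{\prod_{k\in\mathcal E_N}\sigma_k}{\det(U_N^TC_NU_N)}\ge\frac{\mu^l}{(2NL/l)^l}.\qquad∎
$$

## 3. The tests for lingering.

The harmonic test does not ensure that $f$ has been minimized accurately on the manifold when an expansion occurs. Nevertheless, the sum $S_k$ provides a bound on the error in the full space.

LEMMA 3.1. *Suppose that the harmonic test is used. If iteration $k$ expands, then $\mu\Delta_kS_{k+1}\le5$. Consequently, $\mu\Delta_kS_k\le5$ for every $k$.*

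*Proof.* Let iteration $k$ expand. All indices $i$ and $j$ below range over $\mathcal E_{k+1}$. Put $u_j=x_j-x^*$ and $b_i=z_i^T(x_0-x^*)$. If $i\ge j$, then $z_i$ is orthogonal to $x_j-x_0$, and so $z_i^Tu_j=b_i$. Since the vectors $z_i$ are orthonormal,
$$
\|u_j\|^2\ge\sum_{i\ge j}b_i^2.
$$
Substitute $g_j=\gamma_jz_j+w_j$ in (2.3), and use $w_j^Tu_j\le\frac\mu4\|u_j\|^2+\|w_j\|^2/\mu$ together with (2.11). The result is
$$
\Delta_j\le\gamma_jb_j-\frac\mu4\sum_{i\ge j}b_i^2+\frac1{16\mu S_{j+1}}. \tag{3.1}
$$
Define the weights $\pi_j=S_{j+1}/\gamma_j^2=S_{j+1}(S_{j+1}-S_j)$. Then $\pi_j\ge\frac12(S_{j+1}^2-S_j^2)$, and hence $\sum_{j\le i}\pi_j\ge\frac12S_{i+1}^2$. Multiply (3.1) by $\pi_j$, sum over $j$, and use $\Delta_j\ge\Delta_k$:
$$
\tfrac12S_{k+1}^2\Delta_k\le\sum_i\Big(\frac{S_{i+1}b_i}{\gamma_i}-\frac\mu8S_{i+1}^2b_i^2+\frac1{16\mu\gamma_i^2}\Big)\le\sum_i\frac{33}{16\mu\gamma_i^2}=\frac{33S_{k+1}}{16\mu}.
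$$
The second inequality comes from maximizing each term over $b_i$. Thus $\mu\Delta_kS_{k+1}\le33/8<5$.

For a general $k\ge1$, apply this bound to the last expanding iteration $j<k$, for which $S_{j+1}=S_k$ and $\Delta_j\ge\Delta_k$. For $k=0$ we have $S_0=0$. ∎

It follows that lingering occurs only when the lingering direction predicts a useful decrease. The same is true of the ratio test. To treat the two together, let
$$
\nu=1/\tau\ \text{ for the ratio test},\qquad \nu=160\ \text{ for the harmonic test}.
$$

LEMMA 3.2. *Every lingering iteration satisfies $\Delta_k\le\nu\kappa(1+\beta_k)d_k^2$.*

*Proof.* By (2.16), it suffices to show that $\mu\Delta_k\le\nu(\|w_k\|^2+Ld_k^2)$. From (2.3),
$$
\mu\Delta_k\le\tfrac12\|g_k\|^2\le\|w_k\|^2+\gamma_k^2. \tag{3.2}
$$
For the ratio test, (2.9) and Lemma 2.1 give $\gamma_k^2\le\sigma_kd_k^2/\tau\le Ld_k^2/\tau$, and the claim follows.

For the harmonic test, (2.10) implies that $\gamma_k^2\le32\|w_k\|^2$ or $32\|w_k\|^2S_k>1$. In the first case, (3.2) gives $\mu\Delta_k\le33\|w_k\|^2$. In the second, Lemma 3.1 gives $\mu\Delta_k\le5/S_k\le160\|w_k\|^2$. ∎

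A second consequence of Lemma 3.1 is that few expansions can have a small value of $\gamma_k$.

LEMMA 3.3. *Suppose that the harmonic test is used, and let $\theta_k=\gamma_k/(\mu\Delta_k)^{1/2}$. Then*
$$
\sum_{k\in\mathcal E_N}\theta_k^{-2}\le12T.
$$

*Proof.* Let $\bar S_k=S_k+1/(\mu\Delta_0)$. For $k\in\mathcal E_N$, Lemma 3.1 gives $\mu\Delta_k\bar S_{k+1}\le6$. Therefore
$$
\theta_k^{-2}=\mu\Delta_k(\bar S_{k+1}-\bar S_k)\le6\Big(1-\frac{\bar S_k}{\bar S_{k+1}}\Big)\le6\log\frac{\bar S_{k+1}}{\bar S_k}.
$$
These bounds telescope. If $j$ is the last member of $\mathcal E_N$, their sum is
$$
6\log(\bar S_{j+1}/\bar S_0)\le6\log(6\Delta_0/\Delta_j)\le6\log(6/\epsilon)\le12T.\qquad∎
$$

## 4. Convergence results.

### 4.1. Global and superlinear convergence.

We begin by bounding the number of iterations in terms of the dimension reached.

LEMMA 4.1. *For either test,*
$$
N\le21\,\nu\kappa T/c+(4+2\log\kappa)\,l_N .
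$$

*Proof.* Write $l=l_N$. On a lingering iteration, (2.16) and Lemma 3.2 give
$$
t_k\le(\nu\kappa\delta_k/c)(1+\beta_k).
$$
On any iteration, the Cauchy–Schwarz inequality gives $s_k^TH_ks_k\le L\beta_k\|s_k\|^2$, and so $t_k\le\kappa(1+\beta_k)$ by (2.4). We use this second bound for the $l$ expanding iterations.

By Lemma 2.2 and concavity, $\sum_{k<N}\log(1+\beta_k)\le N\log3\le2N$. Since $l\log(2N/l)\le N$, Lemma 2.2 also gives $\sum_{k<N}\log t_k\ge-l\log\kappa-N$. Combining these estimates, we obtain
$$
\sum_{k<N,\ k\notin\mathcal E_N}\log(\nu\kappa\delta_k/c)\ge-2l\log\kappa-3N.
$$
The inequality $\log x\le e^3x-4$ and (2.6) show that the left-hand side is at most $e^3\nu\kappa T/c-4(N-l)$. The result follows because $e^3<21$. ∎

The local analysis uses the following classical theorem of Powell [17] (see also Byrd, Nocedal, and Yuan [2]). Let a twice continuously differentiable convex function have a Hessian that is uniformly positive definite and Lipschitz continuous on the initial level set. Apply the conventional BFGS method with any positive-definite initial matrix and steps satisfying (2.2), taking $\alpha_k=1$ whenever this value satisfies (2.2). Then the method terminates at the minimizer or converges to it q-superlinearly. The same holds with the strong Wolfe conditions in place of (2.2). We refer to this choice of step as *trying the unit step first*.

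THEOREM 4.2. *Assume (2.1) and (2.8). Let Algorithm 2.1 use either the ratio test with any $\tau\in(0,1)$, or the harmonic test with any $\zeta\in[0,\frac12]$. Then*
$$
N_\epsilon\le21\,\nu\kappa T/c+(4+2\log\kappa)\,n .
$$
*In particular, the method terminates at $x^*$ or converges to it r-linearly. If $\nabla^2f$ is Lipschitz continuous on $\mathcal L$ and the unit step is tried first, the convergence is q-superlinear.*

*Proof.* The bound follows from Lemma 4.1, since $l_N\le n$. It implies r-linear convergence because $\Delta_k\ge\frac\mu2\|x_k-x^*\|^2$.

Suppose that the method does not terminate. At most $n$ iterations expand, so eventually $U_k$ is a fixed matrix $U$ and every iteration lingers. From then on, $U^TC_kU$ is changed by the BFGS update with the pair $(U^Ts_k,U^Ty_k)$ and is unaffected by reinitialization. The vectors $U^T(x_k-x_0)$ are therefore conventional BFGS iterates for the function $u\mapsto f(x_0+Uu)$. By Powell's theorem, they converge q-superlinearly. The result follows because $U$ has orthonormal columns and $x_k\to x^*$. ∎

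The case $\tau=10/11$, $\sigma_0=1$, with option R2, is Corollary 4.4 of [8].

### 4.2. The dimension of the manifold.

Lemma 3.3 limits the number of expansions for which $\theta_k$ is small. The number for which $\theta_k$ is large is limited by the total decrease available in $f$.

LEMMA 4.3. *Suppose that the harmonic test is used.*

(a) *If $\zeta>0$, then $l_N\le5\sqrt\kappa\,T/(\zeta\sqrt c)$.*

(b) *If the steps satisfy the strong Wolfe conditions, then $(l_N-1)^3\le96\,\kappa NT^2/c_1$.*

*Proof.* (a) Let $k\in\mathcal E_N$. From (2.5), (2.12), and $y_k^Ts_k\le L\|s_k\|^2$, we have
$$
\Delta_k-\Delta_{k+1}\ge c\zeta^2\gamma_k^2/(2L).
$$
Equivalently, $\theta_k^2\le2\kappa\delta_k/(c\zeta^2)$. The Cauchy–Schwarz inequality, (2.6), and Lemma 3.3 give
$$
l_N^2\le\Big(\sum_{k\in\mathcal E_N}\theta_k^2\Big)\Big(\sum_{k\in\mathcal E_N}\theta_k^{-2}\Big)\le\frac{24\,\kappa T^2}{c\zeta^2}.
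$$

(b) Without the safeguard, an expanding step may give little decrease. However, most of the gradient along $z_j$ must be removed before the next expansion. Let $j<j'$ be consecutive members of $\mathcal E_N$. Since $z_j^Th_{j'}=0$, inequality (2.11) implies
$$
z_j^T(g_j-g_{j'})=\gamma_j+z_j^T(w_j-w_{j'})\ge\tfrac12\gamma_j.
$$
Hence $\gamma_j\le2\sum_{j\le k<j'}\|y_k\|$. For these $k$, (2.4) and the strong Wolfe conditions give
$$
\|y_k\|^2\le Ly_k^Ts_k\le2L|g_k^Ts_k|\le2L\Delta_j\delta_k/c_1.
$$
It follows that $\theta_j\le(8\kappa/c_1)^{1/2}\sum_{j\le k<j'}\delta_k^{1/2}$.

Let $\mathcal E'$ be $\mathcal E_N$ without its last member. Summing over $j\in\mathcal E'$ and using $\sum_{k<N}\delta_k^{1/2}\le(NT)^{1/2}$, we obtain $\sum_{\mathcal E'}\theta_j\le(8\kappa NT/c_1)^{1/2}$. Hölder's inequality and Lemma 3.3 now give
$$
(l_N-1)^3\le\Big(\sum_{j\in\mathcal E'}\theta_j\Big)^2\sum_{j\in\mathcal E'}\theta_j^{-2}\le\frac{96\,\kappa NT^2}{c_1}.\qquad∎
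$$

Lemmas 4.1 and 4.3 combine to give the main result.

THEOREM 4.4. *Assume (2.1) and (2.8), and let Algorithm 2.1 use the harmonic test.*

(a) *If $\zeta>0$ and the steps satisfy the Wolfe conditions, then*
$$
N_\epsilon=O(\kappa T)\quad\text{and}\quad l_{N_\epsilon}=O(\sqrt\kappa\,T).
$$

(b) *If $\zeta=0$ and the steps satisfy the strong Wolfe conditions, then*
$$
N_\epsilon=O(\kappa T)\quad\text{and}\quad l_{N_\epsilon}=O(\kappa^{2/3}\,T).
$$

*The constants depend only on $c_1$, $c_2$, and, in (a), on $\zeta$. If $\nabla^2f$ is Lipschitz continuous on $\mathcal L$ and the unit step is tried first, then in both cases the method terminates at $x^*$ or converges to it q-superlinearly.*

*Proof.* By Theorem 4.2, $N_\epsilon$ is finite and the last statement holds. Take $N=N_\epsilon$.

In case (a), the bound on $l_N$ is Lemma 4.3(a). Since $4+2\log\kappa=O(\sqrt\kappa)$, Lemma 4.1 gives $N=O(\kappa T)$.

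In case (b), Lemma 4.3(b) gives $l_N=O((\kappa NT^2)^{1/3})$. Since $4+2\log\kappa=O(\kappa^{1/3})$, Lemma 4.1 gives
$$
N=O\big(\kappa T+N^{1/3}(\kappa T)^{2/3}\big).
$$
Hence $N=O(\kappa T)$, and the bound on $l_N$ follows. ∎

The method of part (b) differs from Algorithm RHRL only in the test for lingering.

### 4.3. A lower bound on a quadratic.

The next result shows that the order of the dimension bound in Theorem 4.4(a) cannot be improved when $\kappa\ge2$, $\epsilon\le\frac12$, and $n$ is large. The example is a finite form of the classical tridiagonal one [15, 16].

PROPOSITION 4.5. *Let $0<\mu<L$ and $n\ge1$. There is a quadratic satisfying (2.1) on which Algorithm 2.1, started at $x_0=0$ with any test for lingering and any positive values $\sigma_k$, can achieve $\Delta_k\le\epsilon\Delta_0$ only if*
$$
l_k\ge\min\{n,\ \tfrac14(\sqrt\kappa-1)\log(1/\epsilon)\}.
$$

*Proof.* Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\eta=(L-\mu)/4$, so that $\mu=\eta(1-q)^2/q$. With $x^*=(q,q^2,\dots,q^n)^T$ and $u=x-x^*$, define
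$$
f(x)=\frac\mu2\sum_{i=1}^nu_i^2+\frac\eta2\sum_{i=1}^{n-1}(u_i-u_{i+1})^2+\frac\eta2(1-q)u_n^2.
$$
The Hessian is tridiagonal, and Gershgorin's theorem shows that (2.1) holds. Direct calculation shows that the first component of $g_0$ is $-\eta(1-q)$ and that the others vanish. Thus $\Delta_0=-\frac12g_0^Tx^*=\frac12\eta q(1-q)$, whatever the value of $n$.

Let $\mathcal V_j$ be the span of the first $\min\{j,n\}$ coordinate vectors. We claim that $\operatorname{range}(U_k)=\mathcal V_{l_k}$ and $\operatorname{range}(C_k)\subseteq\mathcal V_{l_k+1}$. If this holds for $k$, then $g_k$, $w_k$, and $h_k$ lie in $\mathcal V_{l_k+1}$. Hence $\operatorname{range}(U_{k+1})=\mathcal V_{l_{k+1}}$ and $y_k\in\mathcal V_{l_{k+1}+1}$, and the claim follows by induction.

Suppose that $l=l_k<n$. At $x_k$ we have $u_i=-q^i$ for $i>l$. Since $\Delta_0$ is independent of $n$, the terms of $f$ that involve only these components sum to $q^{2l}\Delta_0$. Therefore $\Delta_k\ge q^{2l}\Delta_0$. The result follows from $\log(1/q)\le2/(\sqrt\kappa-1)$. ∎

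### 4.4. Nearly quadratic functions.

Theorem 4.4(a) allows about $\sqrt\kappa$ lingering iterations for each expansion. Far fewer are needed if the Hessian varies only moderately. Suppose that there are a positive-definite matrix $P$ and a scalar $\chi\ge1$ such that
$$
\chi^{-1}P\preceq\nabla^2f(x)\preceq P\quad\text{on }\mathcal L. \tag{4.1}
$$
The algorithm uses neither $P$ nor $\chi$. For a quadratic we may take $\chi=1$. The proof below replaces the trace by a shifted log-determinant. Rodomanov and Nesterov [19] use a log-determinant for a related purpose in their local analysis.

THEOREM 4.6. *Assume (2.1), (2.8), and (4.1), and let $\Lambda=1+\log(\nu\kappa(N+1))$. For either test,*
$$
N\le8200\,c^{-1}\chi\,(4+\log\chi)\,(6\Lambda^2l_N+T).
$$

*Proof.* Write $l=l_N$ and $\|u\|_P^2=u^TPu$, and set
$$
m=\lceil150e^4\chi\Lambda/c\rceil\le8200\chi\Lambda/c,\qquad a=(4+\log\chi)m.
$$

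*Step 1: a shifted determinant.* Let $A_k=aP+C_k$ and $A_k'=aP+C_k'$. Define
$$
\rho_k=r_k^T(A_k')^{-1}r_k,\qquad \xi_k=-\log(1-\rho_k),\qquad \omega_k=\frac{t_k}{1+a\rho_k}.
$$
Here $\rho_k<1$, because $A_k'-r_kr_k^T\succeq aP$. Since $y_ky_k^T/y_k^Ts_k\preceq P$, the determinant formula for a rank-one change gives
$$
\det A_{k+1}\le(1+1/a)(1-\rho_k)\det A_k'.
$$
As $P\succeq\mu I$, an expansion gives $\det A_k'\le(1+\kappa)\det A_k$. Moreover, $\det A_N\ge\det A_0$. Therefore
$$
\sum_{k<N}\rho_k\le\sum_{k<N}\xi_k\le l\Lambda+N/a. \tag{4.2}
$$
Lemma 2.2 gives $\sum_{k<N}\log t_k\ge-l\Lambda$, and so
$$
\sum_{k<N}\log\omega_k\ge-(1+a)l\Lambda-N. \tag{4.3}
$$
The Cauchy–Schwarz inequality gives
$$
(r_k^Tu)^2\le\rho_k\,u^TA_k'u\quad\text{for all }u. \tag{4.4}
$$
Taking $u=s_k$ and using $y_k^Ts_k\ge\|s_k\|_P^2/\chi$, we find that $t_k\le\chi a\rho_k/(1-\rho_k)$. Hence
$$
\omega_k\le\chi e^{\xi_k}. \tag{4.5}
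$$

*Step 2: blocks of iterations.* Divide the indices $0,\dots,N-1$ into consecutive blocks of length $m$ and a shorter remainder. Call a block *regular* if

- (i) all its iterations linger;
- (ii) the sum of its $\xi_k$ is at most one;
- (iii) its last value of $\Delta_k$ exceeds $e^{-\Lambda}$ times its first.

These conditions fail in at most $l$, $l\Lambda+N/a$, and $T/\Lambda$ blocks, respectively. The number $N'$ of indices outside the regular blocks therefore satisfies
$$
N'\le m(3l\Lambda+N/a+T/\Lambda). \tag{4.6}
$$

*Step 3: the decrease within a regular block.* In a regular block, $U_k$ is a fixed matrix $U$ and $A_k'=A_k$. Put $\psi_k=(1+a\rho_k)d_k^2$. For $u\in\operatorname{range}(U)$ we have $(g_k^Tu)^2=(w_k^Tu)^2=d_k^2(r_k^Tu)^2$. Thus (2.16) and (4.4) give
$$
\Delta_k-\Delta_{k+1}\ge c\,\omega_k\psi_k\quad\text{and}\quad(g_k^Tu)^2\le\psi_k\,u^TA_ku/a. \tag{4.7}
$$
We claim that any two indices $j\le k$ in the block satisfy
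$$
\Delta_j-\Delta_k\le16\chi\psi,\quad\text{where}\quad\psi=\max\{\psi_j,\psi_k\}. \tag{4.8}
$$
For $j\le i\le k$, let $u_i=x_k-x_i$ and $E_i=u_i^TC_iu_i$, and let $D=\max_i\|u_i\|_P$. If $i<k$, then $u_i=s_i+u_{i+1}$ and $(C_i-r_ir_i^T)s_i=0$. Hence
$$
E_i-(r_i^Tu_i)^2=u_{i+1}^T(C_i-r_ir_i^T)u_{i+1}\le E_{i+1}.
$$
With (4.4), this gives $(1-\rho_i)(aD^2+E_i)\le aD^2+E_{i+1}$. Since $E_k=0$, condition (ii) yields
$$
u_i^TA_iu_i\le aD^2+E_i\le3aD^2.
$$
Also $A_k\preceq A_i+mP\preceq A_i+aP$, and so $u_i^TA_ku_i\le4aD^2$. By (4.7), both $|g_j^Tu_j|$ and $|g_k^Tu_i|$ are at most $2D\sqrt\psi$.

Choose $i$ with $\|u_i\|_P=D$. Convexity and (4.1) give
$$
\frac{D^2}{2\chi}-2D\sqrt\psi\le\Delta_i-\Delta_k\le\Delta_j-\Delta_k\le-g_j^Tu_j\le2D\sqrt\psi.
$$
Thus $D\le8\chi\sqrt\psi$, and (4.8) follows.

*Step 4: the sum of $\omega_k$ over a regular block.* Let $\bar\Delta$ be the first value of $\Delta_k$ in the block. Lemma 2.1 gives $\beta_k\le k+1$, and so Lemma 3.2 and (iii) imply
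$$
\psi_k\ge d_k^2\ge e^{-\Lambda}\Delta_k\ge e^{-2\Lambda}\bar\Delta.
$$
By (4.7), the indices with $\psi_k\ge\bar\Delta$ contribute at most $1/c$ to $\sum\omega_k$. The others fall into at most $3\Lambda$ classes of the form $e^{-i}\bar\Delta\le\psi_k<e^{1-i}\bar\Delta$.

Apply (4.8) to the first and last members of a class. By (4.7), the members other than the last contribute at most $16e\chi/c\le44\chi/c$. By (4.5) and (ii), the last contributes at most $3\chi$. The sum over the whole block is therefore at most $150\chi\Lambda/c\le e^{-4}m$. By concavity, the sum of $\log\omega_k$ over the block is at most $-4m$.

*Step 5: conclusion.* For the remaining $N'$ indices we use (4.5) and (4.2). This gives
$$
\sum_{k<N}\log\omega_k\le-4(N-N')+N'\log\chi+l\Lambda+N.
$$
Comparison with (4.3) shows that $2N\le(4+\log\chi)N'+3al\Lambda$. Substituting (4.6), we obtain $N\le a(6l\Lambda+T/\Lambda)$, which implies the stated bound. ∎

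COROLLARY 4.7. *Suppose that (4.1) holds. In both cases of Theorem 4.4,*
$$
N_\epsilon=O\big(\sqrt\kappa\,T\log^3(e\kappa T)\big),
$$
*where the constant now also depends on $\chi$.*

*Proof.* Take $N=N_\epsilon$. Theorem 4.4 gives $\Lambda=O(\log(e\kappa T))$, and Theorem 4.6 gives $N=O(\Lambda^2(l_N+T))$. In case (a), $l_N=O(\sqrt\kappa\,T)$. In case (b), Lemma 4.3(b) gives $l_N^3=O(\kappa T^2\Lambda^2(l_N+T))$, and hence $l_N=O(\sqrt\kappa\,T\Lambda)$. ∎

Since $l_k\le k$, Proposition 4.5 shows that for fixed $\chi$ and large $n$ this bound is optimal apart from the logarithmic factor.

## 5. Implementation details.

The implementation in [8] keeps a basis for all accepted gradients, and this basis can grow while the iterates linger. To benefit from Theorem 4.4, we store only $U_k$, an $n\times l_k$ matrix $F_k$ with $C_k=F_kF_k^T$, and the matrix $G_k=U_k^TF_k$, which is kept lower triangular.

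Since $U_k^TC_kU_k=G_kG_k^T$, the vectors $p_k^l$, $w_k=-F_kF_k^Tp_k^l$, and $h_k$ can be computed in $O(n(l_k+1))$ operations. By (2.13), so can $p_k^r$. The harmonic test needs only the additional scalar $S_k$.

An expansion appends $z_k$ to $U_k$ and $\sigma_k^{1/2}z_k$ to $F_k$. The enlarged matrix $G_k$ is still lower triangular, because $U_k^Tz_k=0$. Let $F$ denote the factor of $C_k'$ after any expansion. The BFGS update takes the usual product form (see Goldfarb [9])
$$
F_{k+1}=F+\Big(\frac{y_k}{(y_k^Ts_k)^{1/2}}-Fv\Big)v^T,\qquad v=\frac{F^Ts_k}{\|F^Ts_k\|}.
$$
This is a rank-one change to the triangular matrix $U_{k+1}^TF$. Triangular form is restored by $O(l_{k+1})$ plane rotations applied on the right (see Gill et al. [7]). The same rotations are applied to $F_{k+1}$, which leaves $C_{k+1}$ unchanged.

Apart from the line search, iteration $k$ therefore requires $O(nl_{k+1})$ operations and storage locations. Together with Theorem 4.4, this gives the counts in the table of section 1.

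## 6. Conclusions.

On strongly convex functions, the convergence of Algorithm RHRL does not depend on the parameter values that identify it with Siegel's method. It holds for every threshold and all reinitialization values in a compact positive interval. With the harmonic test and $\sigma_k\in[\mu,L]$, lingering also gives a provable saving in the worst-case bounds. The iteration bound remains $O(\kappa T)$, while the dimension of the manifold is $O(\kappa^{2/3}T)$ with a strong Wolfe search, and has the optimal order $\sqrt\kappa\,T$ when expanding steps are safeguarded.

These dimension bounds are informative only when they are smaller than $n$. They do not account for rounding error, and we make no claim about the practical performance of the harmonic test. We do not know whether the exponent $2/3$ in Theorem 4.4(b) is sharp, or whether the ratio test admits a comparable bound.
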